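# Releasing Numerical Queries Privately without Truncation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu, Dong, Yi, Wu, and Li showed that any set $Q$ of numerical queries can be answered under differential privacy with error $\tilde O(\sqrt n\cdot\Delta_w(D))$ on each $w\in Q$, where $\Delta_w(D)$ is the largest value that $w$ takes on the dataset. Their proof finds a truncation threshold for every query and then bounds the errors of truncation and normalization. We prove the same theorem, for all parameters and within the same running time, without these steps. We estimate how many tuples have each binary digit of $w$ set, lower each estimate by its error bound, and add up the positive parts. The analysis takes two inequalities. We also give a short, complete proof of the private multiplicative weights bound, which the original argument cites.

**Keywords:** Differential privacy; sum queries; multiplicative weights

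## 1 INTRODUCTION

We consider the problem of privately releasing many sums. A dataset $D\in\mathcal X^n$ holds $n$ tuples from a finite universe $\mathcal X$. A *numerical query* is a public function $w:\mathcal X\to[\Delta]=\{0,1,\dots,\Delta\}$, where $\Delta\ge2$ is a power of 2, and its answer is $w(D)=\sum_{t\in D}w(t)$. We want a differentially private (DP) mechanism that answers every query in a finite set $Q$. The error on $w$ should scale with
$$\Delta_w(D):=\max_{t\in D}w(t),$$
which may be far below the public bound $\Delta$.

**Counting and linear queries.** Queries with values in $\{0,1\}$ are *counting queries*, and those with values in $[0,1]$ are *linear queries*. With $T$ rounds of privacy cost $\varepsilon_0$ each, private multiplicative weights (PMW) [11, 12] answers $m$ linear queries within error
$$O\left(n\sqrt{\frac{\log|\mathcal X|}{T}}+\frac{\log(m/\beta)}{\varepsilon_0}\right)\tag{1}$$
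with probability $1-\beta$. The main theorem of Qiu et al. [16, Theorem 3.2] says that, at the same privacy cost, each $w\in Q$ can be answered within $\Delta_w(D)$ times (1), with $m=|Q|\log\Delta$.

**Truncation.** The proof in [16], the only one we know of, builds on the single-query mechanism of [14]. It gives PMW two families of queries, $\mathbf 1[w(t)>\tau]$ and $\min\{w(t)/\tau,1\}$. A doubling search through the first family selects a threshold $\tau$ for each $w$. One then shows that $\tau\le2\Delta_w(D)$, which controls the noise, and that few tuples exceed $\tau$, which controls the bias.

Two related mechanisms handle a single sum. R2T [4] subtracts an error bound from each of several noisy truncated sums and keeps the largest result. We borrow this subtraction. The whole rule could also be run on top of PMW, but it would still truncate at every scale and select among the candidates. Dong et al. [5] split the values into dyadic ranges, cut off at the last range whose noisy sum clears a bar, and bound the noise by a geometric series.

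**Binary expansion.** Reducing a private sum to counts of binary digits is also a known idea [2, 9]. Cormode, Markov, and Srinivas [2, 3] estimate a mean this way in the local model and discard digits that appear to be unused. Qiu et al. themselves expand tuples in binary to shrink the universe [16, Section 4.1], and then run their threshold search.

**The new proof.** Our observation is that the digits and the subtraction together leave no threshold to find. Each digit of $w$ is a counting query. If its estimate $y$ is within $\alpha$ of the truth, we replace $y$ by $(y-\alpha)_+:=\max\{y-\alpha,0\}$, an operation known in statistics as soft thresholding [6]. The error at most doubles, and a count of zero is now reported exactly.

*Example 1.1.* Let $w(t)$ be the salary in tuple $t$, with $\Delta=2^{32}$, and suppose all salaries in $D$ are below $2^{17}$. Recombining the raw digit estimates could give an error of $2^{32}\alpha$ from the top digit alone. After the subtraction, digits $17,\dots,32$ contribute exactly zero. The others lose at most $2\alpha(1+2+\dots+2^{16})<2^{18}\alpha$ in total. The mechanism never has to locate the number 17. □

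| Proof | Auxiliary queries per $w$ | Threshold search | Error analysis | Bound (1) |
|---|---|---|---|---|
| Qiu et al. [16] | $2(1+\log\Delta)$, of two kinds | Yes, with two guarantees to prove | Truncation and normalization | Cited |
| This paper | $1+\log\Delta$, all counting | None | One geometric series | Proved |

**Table 1: Comparison of the two proofs.**

The paper contains the following.

1. A proof of bound (1) from one potential inequality and one union bound (Section 3.1).
2. A derivation of the main theorem of [16] from (1) in two inequalities (Section 3.2). This is the part that replaces the argument of [16, Section 3]. It gives explicit constants and one-sided error.
3. An extension to arbitrary real values, with no range bound or precision parameter (Section 4).

We do not revisit the separate results of [16] on decomposable queries.

## 2 PRELIMINARIES

The size $n$ is public, and we assume $|\mathcal X|\ge2$, since otherwise there is only one dataset. We write $D\sim D'$ if $D'$ is obtained from $D$ by replacing one tuple. The symbol $\log$ denotes the base-2 logarithm, and logarithms inside $O(\cdot)$ are taken to be at least 1. Running times count real operations and query evaluations at unit cost.

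**Definition 2.1 (Differential Privacy [7]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all $D\sim D'$ and all events $S$.

Post-processing the output preserves this property. We use just two results without proof. The first defines the privacy parameter that appears in the theorem.

**Lemma 2.2 (Composition [7]).** *For $\delta\in[0,1)$, an adaptive sequence of $T$ mechanisms, each $(\varepsilon_0,0)$-DP, is $(\varepsilon(\varepsilon_0,\delta,T),\delta)$-DP, where*
$$\varepsilon(\varepsilon_0,\delta,T)=\begin{cases}T\varepsilon_0,&\delta=0,\\ \varepsilon_0\sqrt{2T\ln(1/\delta)}+T\varepsilon_0(e^{\varepsilon_0}-1),&\delta>0.\end{cases}$$

**Lemma 2.3 (Hoeffding's Lemma [13]).** *If a random variable $Y$ lies in an interval of length 1, then $\ln\mathbb E[e^{\eta Y}]\le\eta\,\mathbb E[Y]+\eta^2/8$ for all $\eta>0$.*

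A *fractional dataset* is a function $A:\mathcal X\to\mathbb R_{\ge0}$ of total mass $n$. The answer to a query $f$ on it is $f(A)=\sum_xA(x)f(x)$.

Throughout, $\varepsilon_0>0$, $\delta\in[0,1)$, $\beta\in(0,1)$, and the integer $T\ge1$ are arbitrary. We use the following explicit form of (1):
$$\alpha(m):=n\sqrt{\frac{\ln|\mathcal X|}{2T}}+\frac{2}{\varepsilon_0}\ln\frac{2m}{\beta}.\tag{2}$$

## 3 ARBITRARY NUMERICAL QUERIES

The mechanism first builds one fractional dataset that is accurate for the digits of all queries in $Q$. It then reads off each answer by a fixed formula. A reader who takes the PMW bound as given, as [16] does, may go directly to Section 3.2.

### 3.1 Estimating the Counts

**Lemma 3.1.** *Let $\mathcal L$ be a nonempty set of at most $m$ linear queries. There is an $(\varepsilon(\varepsilon_0,\delta,T),\delta)$-DP mechanism that runs in time $O(n+T|\mathcal X|m)$ and outputs a fractional dataset $\tilde D$ such that, with probability at least $1-\beta$,*
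$$|\ell(D)-\ell(\tilde D)|\le\alpha(m)\quad\text{for all }\ell\in\mathcal L.$$

We use the known variant of PMW that selects a signed query in each round and takes no noisy measurement (see, e.g., [8, Section 3]). Inequality (3) below is the standard regret bound for exponential weights [1]. The last step is the usual accuracy argument for the exponential mechanism [15], which we apply once to the whole run.

> **Algorithm 1: Multiplicative Weights with Private Selection**
>
> **Input:** Linear queries $\mathcal L$, dataset $D$
>
> 1. Set $F=\mathcal L\cup\{-\ell:\ell\in\mathcal L\}$, $\eta=\sqrt{8\ln|\mathcal X|/T}$, and $u_0(x)=1$ for all $x\in\mathcal X$. Write $U_j=\sum_xu_j(x)$.
> 2. For $j=1,\dots,T$:
>    - Set $D_j=n\,u_{j-1}/U_{j-1}$, and $s_j(f)=f(D)-f(D_j)$ for $f\in F$.
>    - Draw $f_j\in F$, choosing $f$ with probability proportional to $e^{\varepsilon_0s_j(f)/2}$.
>    - Set $u_j(x)=u_{j-1}(x)\,e^{\eta f_j(x)}$ for all $x$.
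> 3. Output $\tilde D=\frac1T\sum_{j=1}^TD_j$.

*Proof.* We begin with privacy. Given $f_1,\dots,f_{j-1}$, the fractional dataset $D_j$ is fixed, so replacing a tuple of $D$ changes each $s_j(f)$ by at most 1. Each sampling weight, and hence their sum, changes by a factor of at most $e^{\varepsilon_0/2}$. Thus each draw is $(\varepsilon_0,0)$-DP. Since $\tilde D$ is a function of the draws, Lemma 2.2 applies. For the running time, each round costs $O(|\mathcal X|m)$ once the histogram of $D$ has been computed.

For accuracy, fix $D$ and any sequence $(f_1,\dots,f_T)\in F^T$. These determine every quantity in the algorithm. The ratio $U_j/U_{j-1}$ is the mean of $e^{\eta f_j}$ under the distribution $D_j/n$. By Lemma 2.3, every tuple $t$ therefore satisfies
$$\eta\sum_jf_j(t)=\ln u_T(t)\le\ln U_T\le\ln|\mathcal X|+\frac\eta n\sum_jf_j(D_j)+\frac{T\eta^2}{8}.$$
Summing over the $n$ tuples of $D$ and dividing by $\eta$ gives
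$$\sum_js_j(f_j)\le n\left(\frac{\ln|\mathcal X|}{\eta}+\frac{T\eta}{8}\right)=Tn\sqrt{\frac{\ln|\mathcal X|}{2T}}.\tag{3}$$

Call the sequence *bad* if its output violates the claimed bound. In that case some $f\in F$ has
$$\sum_js_j(f)=T\big(f(D)-f(\tilde D)\big)>T\alpha(m).$$
Keeping only the term of this $f$ in each denominator, and then using (2) and (3), we see that the sequence is drawn with probability
$$\prod_{j=1}^T\frac{e^{\varepsilon_0s_j(f_j)/2}}{\sum_{g\in F}e^{\varepsilon_0s_j(g)/2}}\le\exp\Big(\frac{\varepsilon_0}{2}\sum_j\big(s_j(f_j)-s_j(f)\big)\Big)\le\Big(\frac{\beta}{2m}\Big)^T.$$
There are at most $(2m)^T$ sequences, so the bad ones have total probability at most $\beta^T\le\beta$. □

### 3.2 Adding Up the Digits

Let $c_{w,i}(t)\in\{0,1\}$ be the $i$-th binary digit of $w(t)$, so that
$$w(D)=\sum_{i=0}^{\log\Delta}2^i\,c_{w,i}(D).$$

> **Algorithm 2: Answering Numerical Queries**
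>
> **Input:** Numerical queries $Q$, dataset $D$
>
> 1. Run Algorithm 1 on $\{c_{w,i}:w\in Q,\ 0\le i\le\log\Delta\}$ to obtain $\tilde D$. Set $\alpha=\alpha\big((1+\log\Delta)|Q|\big)$.
> 2. For each $w\in Q$, output $\displaystyle\tilde w=\sum_{i=0}^{\log\Delta}2^i\big(c_{w,i}(\tilde D)-\alpha\big)_+$.

Step 2 does not access $D$ and costs no more, up to a constant, than one round of Algorithm 1. Privacy and running time thus follow from Lemma 3.1.

By the same lemma, with probability at least $1-\beta$, every digit query $c$ has $c(\tilde D)-\alpha\in[c(D)-2\alpha,\ c(D)]$. Since $c(D)\ge0$, this gives
$$0\le c(D)-\big(c(\tilde D)-\alpha\big)_+\le\min\{c(D),2\alpha\}.\tag{4}$$
If $2^i>\Delta_w(D)$, no tuple of $D$ has digit $i$ set, so $c_{w,i}(D)=0$. Multiplying (4) for $c_{w,i}$ by $2^i$ and summing over $i$ yields
$$0\le w(D)-\tilde w\le2\alpha\sum_{i\ge0:\ 2^i\le\Delta_w(D)}2^i\le4\alpha\,\Delta_w(D).\tag{5}$$
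We have proved the main theorem.

**Theorem 3.2.** *For any finite set $Q$ of queries $w:\mathcal X\to[\Delta]$ and any $\varepsilon_0,T,\delta,\beta$, Algorithm 2 is $(\varepsilon(\varepsilon_0,\delta,T),\delta)$-DP. For every $D\in\mathcal X^n$, with probability at least $1-\beta$, all $w\in Q$ satisfy*
$$\begin{aligned}0\le w(D)-\tilde w&\le4\,\Delta_w(D)\cdot\alpha\big((1+\log\Delta)|Q|\big)\\&=O\left(\Delta_w(D)\left(n\sqrt{\frac{\log|\mathcal X|}{T}}+\frac{\log\big(|Q|\log(\Delta)/\beta\big)}{\varepsilon_0}\right)\right).\end{aligned}$$
*The running time is $O(n+T|\mathcal X||Q|\log\Delta)$, that of a single run of PMW.*

**Choice of parameters.** The bound matches that of [16, Theorem 3.2] for every $T$ and $\varepsilon_0$, so the parameter choices made there for pure and approximate DP carry over. For instance, let $0<\varepsilon\le1$ and $0<\delta\le1/e$, and take $T=n$ and $\varepsilon_0=\varepsilon/(4\sqrt{n\ln(1/\delta)})$. The mechanism is then $(\varepsilon,\delta)$-DP with error $\tilde O(\sqrt n\cdot\Delta_w(D))$, where $\tilde O$ hides logarithmic factors and the privacy parameters.

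*Remark.* Inequalities (4) and (5) use only the accuracy of the counts. Any DP mechanism that answers the digit queries within a public bound $\alpha$ therefore gives error $4\alpha\Delta_w(D)$, with the same privacy and failure probability. Conversely, counting queries are numerical queries, so every proof of Theorem 3.2 must contain or cite a counting bound like Lemma 3.1.

## 4 REAL-VALUED QUERIES

Now allow $w:\mathcal X\to\mathbb R$, and let $\Delta_w(D)=\max_{t\in D}|w(t)|$. Suppose that each $w\in Q$ has a public expansion $w=\sum_ia_i\ell_i$ into linear queries with real coefficients, using at most $m$ linear queries over all of $Q$. Run Algorithm 1 on these queries, set $\alpha=\alpha(m)$, and output $\tilde w=\sum_ia_i(\ell_i(\tilde D)-\alpha)_+$. Inequality (4) holds equally for linear queries, so with probability at least $1-\beta$, all $w\in Q$ satisfy
$$|w(D)-\tilde w|\le2\alpha\sum_{i:\ \ell_i(D)>0}|a_i|.\tag{6}$$

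We expand $w$ into level sets. Ghazi et al. [10, Appendix B] also use such threshold queries to pass from binary to real values, in their work on relative error. For $w\ge0$, let $v_1<\dots<v_r$ be its positive values on $\mathcal X$, and put $v_0=0$. Then
$$w(t)=\sum_{i=1}^r(v_i-v_{i-1})\,\mathbf 1[w(t)\ge v_i].$$
The $i$-th indicator has a positive count on $D$ exactly when $v_i\le\Delta_w(D)$, so the sum in (6) telescopes to $\Delta_w(D)$.

For a general $w$, expand its positive and negative parts separately. The sum in (6) is then at most $2\Delta_w(D)$. The two parts have disjoint supports, so together they use at most $|\mathcal X|$ indicators. This gives the following.

**Theorem 4.1.** *For any finite set $Q$ of queries $w:\mathcal X\to\mathbb R$, there is an $(\varepsilon(\varepsilon_0,\delta,T),\delta)$-DP mechanism that runs in time $O(n+T|\mathcal X|^2|Q|)$ and, with probability at least $1-\beta$, answers all $w\in Q$ within error $4\,\Delta_w(D)\cdot\alpha(|Q||\mathcal X|)$.*

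*Remark.* If the values lie in $[0,\Delta]$, one may instead choose a precision $b\in(0,1]$ and expand $w/b$ into its fractional part and the binary digits of its integer part. This uses at most $2+\log(\Delta/b)$ linear queries per $w$, and (6) gives error $2\alpha\cdot(2\Delta_w(D)+b)$. This recovers the guarantee for fractional values in [16, Section 5].
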